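\documentclass[letterpaper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathcal{F}}
\def\Q{\mathcal{Q}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Conservation Laws of AdaGrad, Shampoo and Adam:\\ A State-Space Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on a neural network conserves certain functions of the weights whatever the data, and much of the theory of implicit bias rests on this fact. Such conservation laws have been classified for gradient flow and for momentum, but not for the adaptive methods with which most networks are trained. We give this classification in continuous time, for arbitrary architectures. Following the state-space view of Chakrabarti and Chopra, we treat the gradient accumulators as states, and we let a law depend on them and on time. We prove that no law of AdaGrad, full-matrix AdaGrad, Shampoo, RMSProp, Adam or AdamW involves the weights. If the loss value is admitted as a further argument, AdaGrad gains exactly one law, the identity of Chakrabarti and Chopra, and Adam gains none. Among all positive exponents of Generalized AdaGrad, only the exponent one admits other laws in the weights, and we determine them all. Finally, for a single analytic loss and a fixed initialization, we show that the scalar learning-rate schedule of AdaGrad or Adam generically steers the weights in every direction. The resulting limits fill an open subset of the manifold of minimizers.
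\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the quantities that stay constant while an optimizer solves
\begin{align}
\min_{x\in\R^d} f(x),\qquad f(x)=\frac1N\sum_{k=1}^N \ell\big(F(x,z_k),y_k\big), \label{eqn:opt}
\end{align}
where $F$ is a model with weights $x$, and $(z_k,y_k)$ are the training data. A {\em conservation law} is a function that is constant along training for every data set. The standard example concerns a ReLU neuron with incoming weights $a$ and outgoing weights $b$, for which gradient flow conserves $\norm{a}^2-\norm{b}^2$~\cite{du2018}. Laws of this kind confine the weights to a surface fixed by the initialization. They are a basic tool for proving convergence and for identifying the solution that training selects~\cite{du2018,arora2018,kunin2021}.

In practice,~\eqref{eqn:opt} is usually solved by an adaptive method. AdaGrad~\cite{duchi2011} divides each partial derivative by the square root of an {\em accumulator} $v_i$, the sum of its past squares. Full-matrix AdaGrad and Shampoo~\cite{gupta2018} use roots of matrix accumulators. RMSProp replaces the sum by a moving average, Adam~\cite{kingma2015} adds momentum, and AdamW~\cite{loshchilov2019} adds weight decay. We ask for all the conservation laws of these methods.

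Marcotte, Gribonval and Peyr\'e~\cite{marcotte2023} formulated the problem of finding all laws of gradient flow, and reduced it to the computation of a Lie algebra that depends on the architecture. Further architectures, and the relation to symmetries, are treated in~\cite{marcotte2025,tran2026,nguyen2026,beyond2026}. Momentum flows and prescribed non-Euclidean metrics are covered in~\cite{marcotte2024}, and discrete gradient and heavy-ball steps in~\cite{lost2026}. A memoryless surrogate of Adam, such as the sign-gradient flow, also fits this framework. To our knowledge, no classification is available when the preconditioner is itself a state driven by the data.

It is easy to check that the classical laws fail for adaptive methods. The difficulty is that corrected laws might exist. The laws of momentum flows involve the velocity and the time~\cite{marcotte2024}, and those of an adaptive method might involve its accumulators. This does happen. If $f$ depends on two scalar weights only through $ab$, and the square root is removed from AdaGrad, then $v_aa^2-v_bb^2$ is conserved in continuous time.

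Our starting point is the work of Chakrabarti and Chopra~\cite{chakrabarti2021}. They regard the accumulator as a controller state, replace the square root by a general exponent $\alpha$, and call the result Generalized AdaGrad (G-AdaGrad). Their convergence proof rests on the fact that
\begin{align}
f(x(t))+\sum_{i=1}^d \frac{v_i(t)^{1-\alpha}}{1-\alpha} \label{eqn:cc}
\end{align}
is constant in $t$. They do not consider the classification of laws. We read~\eqref{eqn:cc} as a conservation law on the extended state space, and use it as a coordinate in place of the loss. In these coordinates every law is constant along certain straight lines in the accumulator. Along such a line its gradient in the weights is affine, whereas the preconditioner has branch points. Comparing the two forces that gradient to vanish, without any computation on the architecture.

The same argument bears on implicit bias. Adaptive methods can select other solutions than gradient descent does~\cite{wilson2017}, and the solution selected by AdaGrad can depend on the step-size~\cite{gunasekar2018}. For gradient flow on ReLU networks, data-independent regularizers are ruled out in~\cite{vardi2021}. We show that the dependence on the step-size schedule has full dimension, already for least squares. This rules out even data-dependent regularizers, unless they also depend on the schedule.

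\subsection{Summary of Our Contributions}

\begin{itemize}
\item We find all laws of G-AdaGrad, full-matrix AdaGrad and Shampoo with a fractional exponent. None involves the weights. For the first two methods, admitting the loss value adds only~\eqref{eqn:cc} or its matrix form (Theorem~\ref{thm:adagrad}).
\item We show that $\alpha=1$ is the only positive exponent of G-AdaGrad for which this fails, and we classify its laws (Theorem~\ref{thm:one}).
\item We find all laws of Adam and AdamW, with scalar or matrix accumulators. None involves the weights or the loss (Theorem~\ref{thm:adam}).
\item For one loss and one initial state, we prove that small changes of the schedule produce every small displacement of the weights, while leaving the optimizer state unchanged (Theorem~\ref{thm:schedule} and Corollary~\ref{cor:limit}).
\end{itemize}

The analysis goes beyond the earlier classifications in three respects.
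\begin{enumerate}
\item The preconditioner has memory and depends on the data, unlike the metrics in~\cite{marcotte2024}.
\item One proof covers all architectures. The Lie algebra computations of~\cite{marcotte2023,marcotte2024} are not needed.
\item A law may depend on the time, on the whole optimizer state and, except for Shampoo and RMSProp, on the current loss.
\end{enumerate}

\section{Continuous-Time Generalized AdaGrad and Shampoo}
\label{sec:adagrad}

Let $\Omega\subset\R^d$ be open. Let $\F$ be a family of smooth losses, each defined on an open subset of $\Omega$. For a ReLU network, one restricts each loss to the open set where it is smooth. We write $W_x$ for the linear span of the gradients $\nabla f(x)$ of the losses defined at $x$. The weights are partitioned into {\em blocks}, which may be single coordinates. Subscripts on a function $H$ denote partial gradients.

\begin{assumption}\label{as:rich}
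For each $x\in\Omega$, the closure of $\{\nabla f(x):f\in\F\}$ has nonempty interior in $W_x$. In statements about laws that depend on the loss value, the same is required of $\{\nabla f(x):f\in\F,\ f(x)=r\}$ for each $r>0$.
\end{assumption}

\begin{assumption}\label{as:alive}
For a dense set of $x\in\Omega$, there is $f\in\F$ such that no block of $\nabla f(x)$ is zero.
\end{assumption}

Suppose that $\F$ consists of the losses~\eqref{eqn:opt} over all finite data sets. The first closure in Assumption~\ref{as:rich} is then convex, so it suffices that it contain zero. This is true for the square loss, by taking exact labels. It is true for the cross-entropy loss, by averaging over the labels with their predicted probabilities.

The square loss also satisfies the second requirement. Choose inputs whose Jacobians span $W_x$, and use the $k$-th input twice, with residuals $e_k+e$ and $e_k-e$. Small vectors $e_k$ produce all small gradients in $W_x$, and $e$ raises the loss to $r$ without changing the gradient. Given Assumption~\ref{as:rich}, Assumption~\ref{as:alive} only excludes blocks that receive no gradient from any data.

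\subsection{Description of the Methods}

A {\em vector block}, with gradient $g$, has one positive definite accumulator $L$. It is driven by $gg^T$, and the preconditioned gradient is $p(L)g$. A {\em matrix block}, with gradient $G$, has two positive definite accumulators $L$ and $R$. They are driven by $GG^T$ and $G^TG$, and the preconditioned gradient is $p(L)Gp(R)$. Here $p:(0,\infty)\to(0,\infty)$ is smooth and acts on eigenvalues.

Let $S=(S_1,\ldots,S_K)$ list all the accumulators. Let $\Q$ be the quadratic map that lists their driving terms, and let $P(S)$ be the preconditioner. The state-space model is
\begin{align}
\dot S=\Q(\nabla f(x)),\qquad \dot x=-P(S)\nabla f(x). \label{eqn:ada}
\end{align}
When all blocks are vector blocks of size one, we call the method {\em diagonal} and write $v$ for $S$. The diagonal method with $p(\sigma)=\sigma^{-\alpha}$ is G-AdaGrad~\cite{chakrabarti2021}. A single vector block with $\alpha=1/2$ gives full-matrix AdaGrad, and matrix blocks with $\alpha=1/4$ give Shampoo.

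We call $p$ {\em fractional} if, outside finitely many points,
\begin{align}
p(\sigma)=\rho_0(\sigma)+\rho_1(\sigma)(\sigma+\epsilon)^{-\alpha}, \label{eqn:frac}
\end{align}
where $\epsilon\ge0$, the real number $\alpha$ is not an integer, and $\rho_0,\rho_1$ are rational functions with $\rho_1\not\equiv0$. Both usual regularizations are fractional: one is $(\sigma+\epsilon)^{-1/2}$, and the other is $1/(\sqrt\sigma+c)=(\sigma\cdot\sigma^{-1/2}-c)/(\sigma-c^2)$.

Let $H(t,x,S,r)$ be a $C^1$ function on an open set of states with $x\in\Omega$ and $r>0$. We call it a {\em conservation law} if $H(t,x(t),S(t),f(x(t)))$ is constant along every solution segment in that set, for every $f\in\F$. A {\em loss-free} law $H(t,x,S)$ is defined in the same way. This is the definition of~\cite{marcotte2023,marcotte2024} on the extended state space.

Two kinds of laws are evident. For a ball $U\subset\Omega$, let
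\begin{align*}
\mathcal N_U=\{C:\ \ip{C}{\Q(g)}=0\ \text{ for all } x\in U,\ g\in W_x\},
\end{align*}
where $C$ ranges over lists of symmetric matrices. For $C\in\mathcal N_U$, the form $\ip CS$ is a law over $U$. An example is $\tr L-\tr R$ for a matrix block. Next, suppose that all blocks are vector blocks, and let $\Psi'=p$. Since $\frac{d}{dt}\tr\Psi(L)=g^Tp(L)g$, the {\em energy}
\begin{align}
E=r+\sum_{k=1}^K\tr\Psi(S_k) \label{eqn:energy}
\end{align}
is a law. This is~\eqref{eqn:cc} in matrix form. The same trace appears in the regret analysis of~\cite{duchi2011}.

\subsection{Conservation Laws for Fractional Exponents}

Theorem~\ref{thm:adagrad} says that there are no other laws.

\begin{theorem}\label{thm:adagrad}
Consider~\eqref{eqn:ada} with a fractional $p$, under Assumptions~\ref{as:rich}--\ref{as:alive}.
\begin{enumerate}
\item[(i)] Every loss-free law satisfies $H_x=0$ and $H_t=0$. Locally, over a ball $U$, it is a function of the forms $\ip CS$ with $C\in\mathcal N_U$.
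\item[(ii)] If all blocks are vector blocks, every law is locally a function of $E$ and of these forms.
\end{enumerate}
\end{theorem}

The proof rests on the following lemma.

\begin{lemma}\label{lem:branch}
Let $p$ be fractional, let $g,w\in\R^d$ have no zero block, and put $q=\Q(g)$. For a dense set of $S$ the following holds. If $A,B\in\R^d$ and
\begin{align*}
\phi(s)=\ip{A-sB}{P(S+sq)w}
\end{align*}
agrees with a polynomial near $s=0$, then $A=0$.
\end{lemma}

\begin{proof}
Each $q_k$ is positive semidefinite and nonzero. We impose three conditions on $S$.
\begin{enumerate}
\item[(a)] Each $S_k$ has simple eigenvalues, none of them a zero of $\rho_1$ or a pole of $\rho_0$ or $\rho_1$.
\item[(b)] No eigenvector of $S_k$ lies in $\ker q_k$. For a vector block $l$, we have $u^Tw_l\ne0$ for all eigenvectors $u$ of its accumulator. For a matrix block $l$, we have $u^Tw_lu'\neq0$ for all eigenvectors $u$ of $L$ and $u'$ of $R$.
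\item[(c)] The polynomial $\pi(s)=\prod_k\det(S_k+\epsilon I+sq_k)$ has simple roots.
\end{enumerate}
Conditions (a) and (b) hold on a dense open set, as one sees by perturbing eigenvalues and eigenbases. The roots of $\pi$ are the numbers $-1/\nu$, where $\nu$ runs over the nonzero eigenvalues of the symmetric matrices $(S_k+\epsilon I)^{-1/2}q_k(S_k+\epsilon I)^{-1/2}$. So the roots are real, and the degree of $\pi$ does not depend on $S$. The discriminant of $\pi$ is a polynomial in $S$. It is nonzero when each $S_k$ is diagonal in an eigenbasis of $q_k$, with generic entries. Hence (c) also holds on a dense open set.

Let $\sigma_j(s)$ enumerate the eigenvalues of all the matrices $S_k+sq_k$, and let $\Pi_j(s)$ be the eigenprojections. By (a), they are holomorphic near $0$, and each $\Pi_j$ is a rational expression in $s$ and the eigenvalues. Write $\Pi_j(0)=u_ju_j^T$, and put
\begin{align*}
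\psi_j(s)=(\sigma_j(s)+\epsilon)^{-\alpha},\qquad \omega=\exp(-2\pi\sqrt{-1}\,\alpha)\ne1 .
\end{align*}
Let $Z\subset\C$ be the finite set on which $\pi$ vanishes or some $S_k+sq_k$ has a multiple eigenvalue. All the $\sigma_j$ and $\psi_j$ continue analytically along every path in $\C\setminus Z$.

{\em Claim: for each $j$ there is a loop based at $0$ that fixes every eigenvalue, multiplies $\psi_j$ by $\omega$, and fixes every other $\psi_{i}$.}

Let $J$ be the set of indices of the eigenvalues into which $\sigma_j$ can be continued along loops. The product $\prod_{i\in J}(\sigma_i+\epsilon)$ is single-valued on $\C\setminus Z$. It is bounded near $Z$ and grows polynomially, so it is a polynomial. It is not constant, because at $s=0$ each factor is positive and has derivative $u_i^Tq_ku_i>0$ by (b). Let $s^*$ be one of its roots. Then $s^*$ is a root of $\pi=\prod_i(\sigma_i+\epsilon)$, so it is real and simple.

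By Rellich's theorem~\cite[Ch.~II, Thm.~6.1]{kato1995}, the eigenvalues of a real symmetric pencil $S_k+sq_k$ are given by single-valued holomorphic functions on a complex disc around any real point. Apply this at $s^*$. Exactly one of these functions equals $-\epsilon$ at $s^*$, and it does so to first order. Along any path from $0$ into the disc, it is the continuation of some $\sigma_i$ with $i\in J$. After preceding the path by a loop, we may take $i=j$. Now follow the path, circle $s^*$ once, and return along the path. This loop proves the claim.

By~\eqref{eqn:frac}, each matrix $p(S_k+sq_k)$ is a sum of terms $\big(\rho_0(\sigma_j)+\rho_1(\sigma_j)\psi_j\big)\Pi_j$. Thus $\phi$ is affine in each $\psi_j$, with coefficients that are rational in $s$ and the eigenvalues. The loops of the claim fix these coefficients. They also fix $\phi$, since it is a polynomial.

Let $j$ belong to a vector block $l$. Subtracting $\phi$ from its continuation along the $j$-th loop gives
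\begin{align*}
(\omega-1)\,\rho_1(\sigma_j)\psi_j\ip{A_l-sB_l}{\Pi_jw_l}=0 .
\end{align*}
At $s=0$ this says $(u_j^TA_l)(u_j^Tw_l)=0$. By (b), $A_l$ is orthogonal to an eigenbasis, so $A_l=0$.

Let $i$ and $j$ belong to the left and right accumulators of a matrix block $l$. Taking this difference for both loops in turn gives
\begin{align*}
(\omega-1)^2\rho_1(\sigma_i)\rho_1(\sigma_j)\psi_i\psi_j\ip{A_l-sB_l}{\Pi_iw_l\Pi_j}=0 .
\end{align*}
At $s=0$ this says $(u_i^TA_lu_j)(u_i^Tw_lu_j)=0$. Again (b) gives $A_l=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adagrad}]
(i) Differentiating $H$ along the solution through a given state yields
\begin{align}
H_t-\ip{H_x}{P(S)g}+\ip{H_S}{\Q(g)}=0 \label{eqn:hdot}
\end{align}
for every attainable gradient $g$. The left side is a polynomial in $g$. By Assumption~\ref{as:rich} it vanishes on all of $W_x$, and so do its homogeneous parts:
\begin{align}
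H_t=0,\qquad \ip{H_x}{P(S)g}=0,\qquad \ip{H_S}{\Q(g)}=0\qquad (g\in W_x). \label{eqn:split}
\end{align}

Fix $x$ and $f$ as in Assumption~\ref{as:alive}, and put $q(x')=\Q(\nabla f(x'))$ for $x'$ near $x$. The last identity in~\eqref{eqn:split} shows that, for small $s$,
\begin{align*}
H(t,x',S+sq(x'))=H(t,x',S).
\end{align*}
Differentiating in $S$ shows that $H_S$ is constant along the line $S+sq(x)$. Differentiating in $x'$ then gives
\begin{align}
H_x(t,x,S+sq(x))=A-sB,\qquad A=H_x(t,x,S),\quad B_i=\ip{H_S(t,x,S)}{\partial_iq(x)}. \label{eqn:affine}
\end{align}
With $g=\nabla f(x)$, the middle identity in~\eqref{eqn:split} becomes
\begin{align}
\ip{A-sB}{P(S+sq(x))g}=0\quad\text{for all small } s. \label{eqn:line}
\end{align}
By Lemma~\ref{lem:branch}, $A=0$ for a dense set of $S$. So $H_x$ vanishes on a dense set, and by continuity everywhere.

On a product of balls, $H$ therefore depends on $S$ alone. By~\eqref{eqn:split}, its gradient lies in $\mathcal N_U$. Hence $H$ depends only on the orthogonal projection of $S$ onto $\mathcal N_U$.

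(ii) Replace the coordinate $r$ by the energy $E$. Since $\dot E=0$, identity~\eqref{eqn:hdot} holds in the new coordinates, for the gradients of losses with the prescribed value. The second part of Assumption~\ref{as:rich} again gives~\eqref{eqn:split} on all of $W_x$. The proof of (i) now applies with $E$ as a parameter.
\end{proof}

Some condition on the form of the preconditioner is needed. AdaGrad-Norm shares one scalar accumulator among all weights. It is a time change of gradient flow, so it keeps every law $h(x)$ of that flow.

\subsection{Conservation Laws for Integer Exponents}

For G-AdaGrad, identity~\eqref{eqn:line} holds for every exponent and reads
\begin{align}
\sum_{i=1}^d g_i\,\frac{A_i-sB_i}{(v_i+sq_i)^\alpha}=0,\qquad q_i=g_i^2 . \label{eqn:poles}
\end{align}
For a dense set of $v$, the points $-v_i/q_i$ are distinct. If $\alpha\ge2$ is an integer, the $i$-th term has a pole at $-v_i/q_i$ unless $A_i=B_i=0$. So Theorem~\ref{thm:adagrad} holds for G-AdaGrad with every positive $\alpha\neq1$.

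At $\alpha=1$, the exponent used in~\cite{hazan2007,mukkamala2017}, the numerator can cancel the pole. Theorem~\ref{thm:one} describes all the laws that result.

\begin{theorem}\label{thm:one}
Consider G-AdaGrad with $\alpha=1$, under Assumptions~\ref{as:rich}--\ref{as:alive}. Let $c_1,\ldots,c_d$ be smooth functions of one variable such that, on a ball $U$,
\begin{align}
\sum_i c_i(x_i)g_i^2=0\quad\text{and}\quad\sum_ic_i'(x_i)g_i=0\qquad(x\in U,\ g\in W_x). \label{eqn:cond}
\end{align}
Then $\sum_ic_i(x_i)v_i$ is a law over $U$. Conversely, near each point of a dense open set, every smooth law is a function of $E$ and of finitely many laws of this form.
\end{theorem}

\begin{proof}
The derivative of $\sum_ic_i(x_i)v_i$ along~\eqref{eqn:ada} is $\sum_ic_ig_i^2-\sum_ic_i'g_i$. This proves the first statement.

Let $H$ be a smooth law, written in the coordinates $(t,x,v,E)$. As before,~\eqref{eqn:split} holds, so we drop $t$. Every open set of states contains a product of balls on which some $f\in\F$ has no zero partial derivative. We work on such a product, and put $q_i=(\partial_if)^2$ and $\gamma^i=\partial_iq/q_i\in\R^d$.

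The residues in~\eqref{eqn:poles} vanish, so $A_i+v_iB_i/q_i=0$ for a dense set of $v$. By~\eqref{eqn:affine} and continuity,
\begin{align}
Z_iH=0,\qquad\text{where}\quad Z_i=\partial_{x_i}+v_i\ip{\gamma^i}{\partial_v}. \label{eqn:Z}
\end{align}
For $i\ne j$, define the vector
\begin{align*}
\theta_{ij}=\partial_i\partial_jq-\frac{\partial_iq_j}{q_j}\,\partial_jq-\frac{\partial_jq_i}{q_i}\,\partial_iq .
\end{align*}
It is symmetric in $i$ and $j$, and $\partial_i\gamma^j-\gamma^j_i\gamma^i=\theta_{ij}/q_j$. Therefore
\begin{align}
[Z_i,Z_j]=\Big(\frac{v_j}{q_j}-\frac{v_i}{q_i}\Big)\ip{\theta_{ij}}{\partial_v}. \label{eqn:bracket}
\end{align}
Applying this to $H$ shows that $H_v\perp\theta_{ij}$ on a dense set, and hence everywhere.

Let $K_x$ be the span of the vectors $H_v(x,v,E)$ as $(v,E)$ varies. Shrink the ball of weights to a ball $U$ on which $\dim K_x$ is maximal. Then $K$ is a smooth vector bundle over $U$, spanned by sections $H_v(\cdot,v,E)$. For a function $c:U\to\R^d$, define
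\begin{align*}
D_ic=\partial_ic+\ip{\gamma^i}{c}\mathbf e_i,\qquad\text{so that}\qquad Z_i\ip cv=\ip{D_ic}{v}.
\end{align*}
Differentiating~\eqref{eqn:Z} in $v$ gives $D_iH_v=-v_iH_{vv}\gamma^i$, which lies in $K_x$. So $D$ is a connection on $K$. It is flat, by~\eqref{eqn:bracket} and $K_x\perp\theta_{ij}$. By the Frobenius theorem, $K$ has a frame $c^1,\ldots,c^m$ over $U$ with $D_ic^k=0$ for all $i$ and $k$.

Since $H_v\in K_x$, locally $H=\tilde H(x,\ip{c^1}{v},\ldots,\ip{c^m}{v},E)$. Each $Z_i$ annihilates $H$ and all the $\ip{c^k}{v}$. Hence $\tilde H$ does not depend on its first argument.

It remains to check the form of $c=c^k$. The $j$-th entry of $D_ic=0$ says $\partial_ic_j=0$ for $j\ne i$, so $c_j$ depends on $x_j$ alone. The $i$-th entry says $c_i'=-\ip{\gamma^i}{c}$. For $g\in W_x$, identities~\eqref{eqn:split} and~\eqref{eqn:Z} show that $K_x$ is orthogonal both to $(g_i^2)_i$ and to $\sum_ig_i\gamma^i$. As $c(x)\in K_x$, this is~\eqref{eqn:cond}.
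\end{proof}

The second condition in~\eqref{eqn:cond} says that $\sum_ic_i(x_i)$ is a law of gradient flow. Thus the laws at $\alpha=1$ are separable laws of gradient flow, reweighted by the accumulators. The first condition decides which of them survive.

\section{Continuous-Time Adam}
\label{sec:adam}

We now add momentum, forgetting, bias correction and weight decay.

\subsection{Description of Adam}

Let $\lambda_1,\lambda_2>0$ and $\lambda_3\ge0$, and let $\eta(t)>0$ be continuous. Consider
\begin{align}
\dot\mu=\lambda_1(\nabla f(x)-\mu),\qquad
\dot S=\lambda_2(\Q(\nabla f(x))-S),\qquad
\dot x=-\eta(t)\big(P_t(S)\mu+\lambda_3x\big). \label{eqn:adam}
\end{align}
The preconditioner $P_t$ is built from a smooth function $p_t(\sigma)$ that is fractional for each $t$. The diagonal case with $\lambda_3=0$ contains the models of Adam in~\cite{chakrabarti2021,barakat2021}, including their bias corrections. Taking $\lambda_3>0$ gives AdamW, and matrix blocks give Shampoo with momentum.

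A law is now a function $H(t,x,\mu,S,r)$. For a ball $U$, let $\mathcal T_U$ be the space of vectors orthogonal to $W_x$ for all $x\in U$. These are the translation symmetries of the losses.

\subsection{Conservation Laws of Adam}

\begin{theorem}\label{thm:adam}
Under Assumptions~\ref{as:rich}--\ref{as:alive}, every law of~\eqref{eqn:adam} satisfies $H_x=0$ and $H_r=0$. Locally, over a ball $U$, the laws are exactly the functions of
\begin{align}
e^{\lambda_1t}\ip{\xi}{\mu}\quad(\xi\in\mathcal T_U)\qquad\text{and}\qquad e^{\lambda_2t}\ip CS\quad(C\in\mathcal N_U). \label{eqn:adamlaws}
\end{align}
\end{theorem}

\begin{proof}
The functions~\eqref{eqn:adamlaws} are laws, by direct differentiation. Let $H$ be any law. The loss evolves by $\dot r=\ip{g}{\dot x}$, so $\dot H$ is a polynomial of degree at most two in the gradient $g$. By Assumption~\ref{as:rich}, its homogeneous parts vanish on $W_x$:
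\begin{align}
\ip{H_S}{\Q(g)}&=0, \label{eqn:deg2}\\
\eta\ip{H_r\,g}{P_t(S)\mu}&=\lambda_1\ip{H_\mu}{g}-\eta\lambda_3H_r\ip gx, \label{eqn:deg1}\\
\eta\ip{H_x}{P_t(S)\mu}&=H_t-\lambda_1\ip{H_\mu}{\mu}-\lambda_2\ip{H_S}{S}-\eta\lambda_3\ip{H_x}{x}. \label{eqn:deg0}
\end{align}

Fix $t$ and $r$, and fix $x$ and $f$ as in Assumption~\ref{as:alive}. Let $\mu$ have no zero block, and put $g=\nabla f(x)$ and $q=\Q(g)$. We argue from~\eqref{eqn:deg2} as in the derivation of~\eqref{eqn:affine}. Along the line $S+sq$, the derivatives $H_t$, $H_\mu$, $H_S$ and $H_r$ are constant, and $H_x=A-sB$.

On this line, the right side of~\eqref{eqn:deg1} is constant and the right side of~\eqref{eqn:deg0} is affine in $s$. Lemma~\ref{lem:branch} with $w=\mu$ gives $H_rg=0$ and $A=0$ for a dense set of $S$. By continuity, $H_r=0$ and $H_x=0$ everywhere.

Now use the coordinates $\tilde\mu=e^{\lambda_1t}\mu$ and $\tilde S=e^{\lambda_2t}S$ on a product of balls. Identity~\eqref{eqn:deg0} says that $H$ does not depend on $t$ in these coordinates. By~\eqref{eqn:deg1} and~\eqref{eqn:deg2}, its gradient in $(\tilde\mu,\tilde S)$ lies in $\mathcal T_U\times\mathcal N_U$. So $H$ is a function of~\eqref{eqn:adamlaws}.
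\end{proof}

The laws~\eqref{eqn:adamlaws} only record that a component of the optimizer state which receives no input decays exponentially.

RMSProp is obtained by replacing $\mu$ with $\nabla f(x)$ in the equation for $x$. For a loss-free law, the parts of $\dot H$ of degrees one and two are then those of~\eqref{eqn:split}, up to positive factors. Hence $H_x=0$, and the part of degree zero leaves only the functions of $e^{\lambda_2t}\ip CS$.

\section{Learning-Rate Schedules}
\label{sec:schedule}

A law in the above sense holds for all data and on an open set of optimizer states. This leaves room for relations that hold only for one data set, or only from the usual initial state. For the diagonal methods we now exclude these too, provided that they are to hold for all schedules. Every law of gradient flow has this last property, since there a schedule only changes the speed along one curve.

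\subsection{Description of the Control System}

Fix one real analytic loss $f:\R^d\to\R$ and one fractional $p$, and write $g=\nabla f(x)$. We consider two diagonal methods. The first is~\eqref{eqn:ada} with $\dot x$ multiplied by a learning rate $\eta(t)$, which we call AdaGrad in this section. The second is~\eqref{eqn:adam} with $p_t=p$; a scalar bias correction can be absorbed in $\eta$.

We append the time to the state, so that $\mathbf z=(x,\mu,v,t)$, with $\mu$ omitted for AdaGrad. Both methods take the form
\begin{align*}
\dot{\mathbf z}=Y(\mathbf z)+\eta(t)X(\mathbf z),
\end{align*}
where $X$ and $Y$ are analytic for $v\in(0,\infty)^d$. The field $X$ moves only the weights, and $Y$ moves only the other variables. An {\em $n$-piece schedule} consists of positive rates $\eta_1,\ldots,\eta_n$, applied for positive durations $\tau_1,\ldots,\tau_n$.

We call a state {\em separated} if all $g_i$ are nonzero and the following holds, with $\epsilon$ as in~\eqref{eqn:frac}.
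\begin{itemize}
\item For AdaGrad, the numbers $\kappa_i=(v_i+\epsilon)/g_i^2$ are distinct.
\item For Adam, the numbers $\kappa_i=(v_i+\epsilon)/(g_i^2+\epsilon)$ are distinct and different from $1$.
\end{itemize}

Consider the initialization $\mu=0$ and $v_1=\cdots=v_d>0$, and let $f$ be bounded below. By analyticity, this state is separated for almost every $x$, unless $\partial_if\equiv0$ or $\partial_if\equiv\pm\partial_jf$ for some $i\neq j$. These exceptions are real: without weight decay, $x_i$ or $x_i\mp x_j$ is then constant under every schedule.

\subsection{Reachability of the Weights}

\begin{theorem}\label{thm:schedule}
Let the initial state be separated, and let $n\ge3d+1$. The following holds for almost every $n$-piece schedule along which the solution exists. Let $(x,\mu,v,T)$ be its final state. Then every neighborhood of the schedule contains, for each sufficiently small $\Delta\in\R^d$, a schedule with final state $(x+\Delta,\mu,v,T)$.
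\end{theorem}

\begin{proof}
The first step is the classical rank argument of control theory~\cite{sussmann1972,krener1974}. Let $\mathcal E_n(\eta,\tau)$ be the final state, where for the moment rates and durations may have any sign. Its domain in $\R^{2n}$ is open. The domain is connected, since we can shrink $\tau_n,\ldots,\tau_1$ to zero in turn. The map $\mathcal E_n$ is analytic, so its differential attains its maximal rank $k_n$ outside a closed null set.

Appending a piece of zero duration shows that $0=k_0\le k_1\le\cdots\le3d+1$. Hence $k_{m+1}=k_m$ for some $m\le3d+1$. Near a point of maximal rank, the image of $\mathcal E_m$ is a submanifold $\mathcal M$. Appending a piece with rate $\eta$ and zero duration adds $Y+\eta X$ to the range of the differential. The rank cannot grow, so $X$ and $Y$ are tangent to $\mathcal M$.

Short further pieces therefore stay in $\mathcal M$. By analyticity, $k_n=k_m$ for all $n\ge m$. The same tangency argument thus applies to $\mathcal E_n$ for every $n\ge3d+1$.

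Separation is the nonvanishing of an analytic function of the state, and it holds at $\mathcal E_n(\eta,0)$. So almost every schedule has maximal rank and a separated final state. Fix such a schedule. Arbitrarily small neighborhoods of it are mapped onto submanifolds $\mathcal M$ of separated states, to which $X$ and $Y$ are tangent. We show that all weight directions are tangent to $\mathcal M$.

Let $\mathbf z\in\mathcal M$, and let $\zeta$ be orthogonal to $T_{\mathbf z}\mathcal M$. The flow $\varphi_s$ of $Y$ fixes $x$. It is given by $v_i(s)=v_i+sg_i^2$ for AdaGrad, and for Adam by
\begin{align*}
\mu_i(s)=g_i+e^{-\lambda_1s}(\mu_i-g_i),\qquad v_i(s)=g_i^2+e^{-\lambda_2s}(v_i-g_i^2).
\end{align*}
For AdaGrad, put $\mu_i(s)=g_i$ and $\lambda_3=0$. For small $s$, the vector $D\varphi_{-s}\,X(\varphi_s\mathbf z)$ is tangent to $\mathcal M$ at $\mathbf z$. Pairing it with $\zeta$ gives
\begin{align}
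\sum_{i=1}^dA_i(s)\big(p(v_i(s))\mu_i(s)+\lambda_3x_i\big)=0, \label{eqn:pullback}
\end{align}
where $A(s)$ is the $x$-component of $(D\varphi_{-s})^T\zeta$. By the formulas above, $A$ is an entire function of $s$, and $A(0)$ is the $x$-component of $\zeta$.

The entire function $v_i(s)+\epsilon$ vanishes exactly where $s=-\kappa_i$ for AdaGrad, and where $e^{\lambda_2s}=1-\kappa_i$ for Adam. By separation, such complex zeros exist, are simple, and are different for different $i$. Continue~\eqref{eqn:pullback} along a path to one of them, once around it, and back. By~\eqref{eqn:frac}, subtracting the two identities gives
\begin{align*}
A_i(s)\,\mu_i(s)\,\rho_1(v_i(s))\equiv0 .
\end{align*}
Here $\mu_i\not\equiv0$ because $g_i\ne0$, and $\rho_1(v_i)\not\equiv0$ because $v_i$ is not constant. So $A_i\equiv0$ for every $i$, and the $x$-component of $\zeta$ is zero.

Thus each constant vector field $(\Delta,0,0,0)$ is tangent to $\mathcal M$ at every point. Its flow stays in $\mathcal M$ for a short time, so $(x+\Delta,\mu,v,T)\in\mathcal M$ for all small $\Delta$.
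\end{proof}

The displacement persists when training is run to convergence.

\begin{corollary}\label{cor:limit}
Let the initial state be separated. For Adam, let $\lambda_3=0$ and $p(\sigma)=(\sigma+\epsilon)^{-1/2}$ with $\epsilon>0$. Suppose that $(x,\mu,v)$ converges under a schedule with finitely many pieces followed by a constant rate $\bar\eta>0$. Suppose also that, near the limit $x^*$ of the weights, the critical points of $f$ form a manifold $X^*\ni x^*$ of local minimizers, with tangent spaces $\ker\nabla^2f$. Then, for every $\delta>0$, the limits of the weights under schedules within $L^1$-distance $\delta$ of the given one contain a nonempty open subset of $X^*$.
\end{corollary}

\begin{proof}
We use the following fact~\cite{falconer1983}. Suppose that a smooth vector field has a $k$-dimensional manifold of equilibria, and that along it all but $k$ eigenvalues of the Jacobian have negative real part. Then the map from an initial state to its limit is defined and $C^1$ near this manifold.

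Consider the constant rate $\bar\eta$, with the time variable dropped. For AdaGrad, the equilibria are $X^*\times(0,\infty)^d$. The remaining eigenvalues are the nonzero eigenvalues of $-\bar\eta P(v)\nabla^2f$, which are negative. For Adam, the field extends smoothly across $v=0$, and the equilibria are $X^*\times\{0\}\times\{0\}$. The eigenvalues are $-\lambda_2$ and the roots of $\sigma^2+\lambda_1\sigma+\lambda_1\bar\eta p(0)h$, where $h$ runs over the eigenvalues of $\nabla^2f$. Each $h=0$ contributes one zero root, and all other roots have negative real part.

So in both cases the limit of the weights is a $C^1$ function $\Lambda$ of the state, with values in $X^*$. At equilibria, $\Lambda=x$. Hence $\partial_x\Lambda$ maps onto the tangent space of $X^*$ at the limit state, and therefore on a neighborhood of it.

Choose $T$ so large that the rate is already $\bar\eta$ and the state lies in this neighborhood. Subdivide the schedule on $[0,T]$ into at least $3d+1$ pieces. Perturb it slightly so that Theorem~\ref{thm:schedule} applies, and continue with the rate $\bar\eta$. Nearby schedules then displace $x$ over an open ball while fixing the rest of the state. The submersion $\Lambda$ maps this ball onto an open subset of $X^*$.
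\end{proof}

\section{Worked Examples}
\label{sec:examples}

We apply the theorems to three models with the square loss.

\paragraph{Two-layer ReLU networks.}
Let $F(x,z)=\sum_jb_j\max(a_j^Tz,0)$, on the set where all $a_j$ and $b_j$ are nonzero. Gradient flow conserves $\norm{a_j}^2-\norm{b_j}^2$ for every neuron. For one sample with residual $e$, an active neuron has gradients $(b_j^Te)z$ and $(a_j^Tz)e$.

Consider a diagonal method. An element of $\mathcal T_U$ or $\mathcal N_U$ gives a linear relation among the entries of these gradients, or among their squares. On an open set with a fixed activation pattern, this is a polynomial identity in $(a,b,z,e)$. Different entries share no monomial, and neither do their squares. Since every neuron is active for some input, $\mathcal T_U=\mathcal N_U=\{0\}$. So for G-AdaGrad with positive $\alpha\ne1$, every law is locally a function of the energy alone. For Adam and AdamW, every law is locally constant.

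Now make each $a_j$ and each $b_j$ a vector block, and take $p(\sigma)=1/\sigma$. Homogeneity gives $a_j^T\nabla_{a_j}f=b_j^T\nabla_{b_j}f$; call this number $k_j$. Both $a_j^TL_{a_j}a_j$ and $b_j^TL_{b_j}b_j$ then have derivative $k_j^2-2k_j$, so their difference is conserved. The exponent one is thus exceptional for matrix accumulators as well.

\paragraph{Diagonal linear networks.}
Let $F(x,z)=\sum_ja_jb_jz_j$ with nonzero scalar weights, and run G-AdaGrad with $\alpha=1$. The gradient in $(a_j,b_j)$ is an arbitrary multiple of $(b_j,a_j)$, independently for each $j$. The first condition in~\eqref{eqn:cond} reads $c(a_j)b_j^2+\tilde c(b_j)a_j^2=0$. It forces $c(a)=\kappa a^2$ and $\tilde c(b)=-\kappa b^2$ for a constant $\kappa$, and then the second condition holds too. By Theorem~\ref{thm:one}, the laws are generated by $E$ and the differences $v_{a_j}a_j^2-v_{b_j}b_j^2$.

\paragraph{Least squares.}
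Let $f(x)=\frac12\norm{Mx-y}^2$, where $M$ has a nontrivial kernel, and its columns are nonzero and distinct up to sign. For every schedule with infinite integral, gradient flow converges to the minimizer nearest to $x(0)$.

Run G-AdaGrad with $\alpha\in(0,1)$ and equal initial accumulators. Almost every $x(0)$ gives a separated state. On each piece of the schedule, $f+\eta\sum_iv_i^{1-\alpha}/(1-\alpha)$ is constant, as in~\eqref{eqn:cc}. So the nondecreasing accumulators are bounded, and $\dot f\le-c\,(f-\min f)$ for some $c>0$. The gradient decays exponentially, and the state converges.

Corollary~\ref{cor:limit} therefore applies: arbitrarily small changes of the schedule yield an open subset of the affine space of minimizers. Suppose that each of these limits minimizes one function $\mathcal R$ over that space, where $\mathcal R$ may depend on $M$, $y$ and $x(0)$. Then $\mathcal R$ is constant on the open subset. It cannot be strictly convex, and if it is analytic, it is constant on all minimizers.

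\section{Conclusion}

We classified the conservation laws of the continuous-time models of AdaGrad, Shampoo, RMSProp, Adam and AdamW, for arbitrary architectures. A fractional power in the preconditioner removes every law in the weights. The energy~\eqref{eqn:cc} is the only further law of AdaGrad that involves the loss, and weighted forms of the classical laws reappear at the exponent one. For diagonal AdaGrad and Adam, the learning-rate schedule alone moves the selected solution in every direction.

Some cases remain open. We have not classified the loss-dependent laws of Shampoo without momentum or of RMSProp, nor the laws of matrix accumulators at integer exponents. Theorem~\ref{thm:schedule} is qualitative and is limited to diagonal methods. It cannot extend unchanged to Shampoo started from a multiple of the identity: if a fixed vector $\xi$ satisfies $\xi^TG=0$ for every gradient of a block, then $\xi$ remains an eigenvector of $L$, and $\xi^T$ times that block is conserved from this special initial state.

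\begin{thebibliography}{99}

\bibitem{du2018}
S.~S. Du, W.~Hu, and J.~D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In {\em NeurIPS}, 2018.

\bibitem{arora2018}
S.~Arora, N.~Cohen, and E.~Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. In {\em ICML}, 2018.

\bibitem{kunin2021}
D.~Kunin, J.~Sagastuy-Brena, S.~Ganguli, D.~L.~K. Yamins, and H.~Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. In {\em ICLR}, 2021.

\bibitem{duchi2011}
J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. {\em Journal of Machine Learning Research}, 12:2121--2159, 2011.

\bibitem{gupta2018}
V.~Gupta, T.~Koren, and Y.~Singer. Shampoo: Preconditioned stochastic tensor optimization. In {\em ICML}, 2018.

\bibitem{kingma2015}
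D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. In {\em ICLR}, 2015.

\bibitem{loshchilov2019}
I.~Loshchilov and F.~Hutter. Decoupled weight decay regularization. In {\em ICLR}, 2019.

\bibitem{marcotte2023}
S.~Marcotte, R.~Gribonval, and G.~Peyr\'e. Abide by the law and follow the flow: Conservation laws for gradient flows. In {\em NeurIPS}, 2023.

\bibitem{marcotte2025}
S.~Marcotte, R.~Gribonval, and G.~Peyr\'e. Transformative or conservative? Conservation laws for ResNets and Transformers. In {\em ICML}, 2025.

\bibitem{tran2026}
V.-H. Tran, V.~K. Bui, T.~Lai Ngoc, N.~Nguyen, T.~Dam, and T.~M. Nguyen. Conservation laws for modern neural architectures. {\em arXiv:2606.17816}, 2026.

\bibitem{nguyen2026}
K.~Nguyen and G.~Mont\'ufar. On parameter symmetries and conservation laws in gradient flow. {\em arXiv:2609.34549}, 2026.

\bibitem{beyond2026}
Beyond homogeneity: A classification of conservation laws in neural networks. Preprint, {\em arXiv:2612.50600}.

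\bibitem{marcotte2024}
S.~Marcotte, R.~Gribonval, and G.~Peyr\'e. Keep the momentum: Conservation laws beyond Euclidean gradient flows. In {\em ICML}, 2024.

\bibitem{lost2026}
Lost in discretization: Which conservation laws survive gradient steps? Preprint, {\em arXiv:2612.47272}.

\bibitem{chakrabarti2021}
K.~Chakrabarti and N.~Chopra. Generalized AdaGrad (G-AdaGrad) and Adam: A state-space perspective. {\em arXiv:2106.00092}, 2021.

\bibitem{wilson2017}
A.~C. Wilson, R.~Roelofs, M.~Stern, N.~Srebro, and B.~Recht. The marginal value of adaptive gradient methods in machine learning. In {\em NeurIPS}, 2017.

\bibitem{gunasekar2018}
S.~Gunasekar, J.~D. Lee, D.~Soudry, and N.~Srebro. Characterizing implicit bias in terms of optimization geometry. In {\em ICML}, 2018.

\bibitem{vardi2021}
G.~Vardi and O.~Shamir. Implicit regularization in ReLU networks with the square loss. In {\em COLT}, 2021.

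\bibitem{kato1995}
T.~Kato. {\em Perturbation Theory for Linear Operators}. Springer, 1995.

\bibitem{hazan2007}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. {\em Machine Learning}, 69:169--192, 2007.

\bibitem{mukkamala2017}
M.~C. Mukkamala and M.~Hein. Variants of RMSProp and Adagrad with logarithmic regret bounds. In {\em ICML}, 2017.

\bibitem{barakat2021}
A.~Barakat and P.~Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. {\em SIAM Journal on Optimization}, 31(1):244--274, 2021.

\bibitem{sussmann1972}
H.~J. Sussmann and V.~Jurdjevic. Controllability of nonlinear systems. {\em Journal of Differential Equations}, 12:95--116, 1972.

\bibitem{krener1974}
A.~J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. {\em SIAM Journal on Control}, 12(1):43--52, 1974.

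\bibitem{falconer1983}
K.~J. Falconer. Differentiation of the limit mapping in a dynamical system. {\em Journal of the London Mathematical Society (2)}, 27:356--372, 1983.

\end{thebibliography}

\end{document}
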